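# Query Complexity Reverses Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

On a high-dimensional sphere, a cap is the hardest error set for a white-box adversary to exploit. We show that under a query budget it is the easiest. Consider any rotation-equivariant learner, with no regularity assumption on its decision boundary. An adversary with perturbation budget $\epsilon=o(1)$ asks $q=o(d)$ adaptive queries, whose answers may be real scores or even all hidden activations. For bounded $\epsilon\sqrt q$, we prove that it does no better than one input-independent shift of length $\epsilon\sqrt{q/d}$, chosen with full knowledge of the model. Hence it can raise an error rate $\delta$, measured after radial rescaling, to at most $\Phi(\Phi^{-1}(\delta)+\epsilon\sqrt q)+o(1)$. Linear classifiers attain this bound. For label queries, caps are extremal up to a factor $3\pi/8<1.18$ in the number of queries. We also give a non-asymptotic lower bound for every equivariant learner on the concentric spheres task.

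## 1 Introduction

Accurate classifiers can usually be fooled by small changes to their inputs (Szegedy et al., 2014). One explanation is geometric. If the data are uniform on the unit sphere of $\mathbb R^d$, most points lie within distance $O(1/\sqrt d)$ of any error set of constant measure. By the isoperimetric inequality, the best a learner can do is to gather its errors in a cap (Gilmer et al., 2018; Mahloujifar et al., 2019).

This explanation assumes that the adversary knows where the errors are. Głuch and Urbanke (2021) introduced the query complexity (QC) of adversarial attacks to measure the cost of finding out. For a randomly rotated cap, they show that $\Omega(d)$ label queries are needed to come close to white-box performance. They conjecture that the error sets of trained quadratic networks are at least as hard to attack, because caps have less entropy. Behind this conjecture about one architecture lies an extremal problem:

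> *Among all learners that respect the symmetry of the data and have a given risk, which one falls to the fewest queries?*

The answer is not evident. An irregular error set is closer to the data than a cap, and its classifier may leak more information. Entropy arguments also give nothing once the model returns real-valued scores.

The problem is related to attacks inside a random subspace. Fawzi et al. (2016) show that restricting to $q$ random dimensions increases the distance to the boundary by about $\sqrt{d/q}$, provided the boundary has small curvature. Dohmatob et al. (2023) bound the success of subspace attacks under smoothness or convexity assumptions. Our adversary is limited by information rather than by direction, and our error sets are arbitrary. Etesami et al. (2020) attack arbitrary error sets, but ask fresh queries for each input. On the geometric side, Klartag and Regev (2011) show that a random central section of the sphere samples an arbitrary set well. We need to control off-center sections, with the offset chosen by an adversary who has seen the subspace.

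**Our contributions.** Our main theorem compares every query-bounded attack with a **universal perturbation** (Moosavi-Dezfooli et al., 2017) that is shorter by a factor $\sqrt{q/d}$. It determines the smallest possible QC, including the leading constant, for $d^{-1/2}\ll\epsilon\ll1$. A cap with linear scores attains the minimum. With labels only, the minimum grows by a factor between $4/3$ and $\pi/2$.

We then prove a lower bound for label queries that holds at all scales. It gives $\Omega(d)$ for equivariant learners at $\epsilon=\Theta(d^{-1/2})$, without modeling their errors by caps. It also replaces a conditional $\Omega(d/k)$ bound of Głuch and Urbanke for unions of $k$ caps by an unconditional $\Omega(d/\log 2k)$. Their condition, the Cap conjecture, turns out not to hold uniformly in $k$.

**Organization of the paper.** Section 2 defines the model and Section 3 states the main theorem. Section 4 solves the extremal problem. Section 5 gives the non-asymptotic bound. Sections 6 and 7 discuss and summarize the results. Proofs are in the appendix.

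## 2 Query-bounded attacks on isotropic learners

Let $S$ be the unit sphere of $\mathbb R^d$, let $\sigma$ be its uniform measure, and let $\Phi$ be the standard normal distribution function. We write $|\cdot|$ for the Euclidean norm and $\bar y=y/|y|$.

We treat one class at a time, so the data have law $\sigma$ and share one true label. Let $E(f)\subseteq\mathbb R^d$ be the set on which a classifier $f$ returns the other label. Its *risk* is $\sigma(E(f)\cap S)$. For $0<\epsilon<1$, an *$\epsilon$-perturbation* is a map $p:S\to\mathbb R^d$ with $|p(x)-x|\le\epsilon$. Put
$$AR(f,p)=\sigma\{x:p(x)\in E(f)\},\qquad AR(f,\epsilon)=\sigma\{x:\exists y\in E(f),\ |y-x|\le\epsilon\}.$$
All maps, including strategies, are jointly Borel in their arguments.

**Definition 1 (Isotropic system).** A *system* is a random classifier $f$ together with an oracle $o$ on $\mathbb R^d$, taking values in any standard Borel space. It is *isotropic* if it can be generated as $(f,o)=(f_0\circ R,\ o_0\circ R)$, where $R$ is uniform in $SO(d)$ and independent of $(f_0,o_0)$.

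Rotation-equivariant learners (Ng, 2004) trained on rotation-invariant data give isotropic systems. Examples are nearest neighbors, inner-product kernel methods, and fully connected networks trained by SGD from a Gaussian initialization. For a network, $o(x)$ may list the values of all neurons at $x$.

**Definition 2 (Query complexity).** A *$q$-bounded adversary* chooses at most $q$ points $y\in\mathbb R^d$ adaptively, receives $(f(y),o(y))$ for each, and then outputs an $\epsilon$-perturbation $p$. It may be randomized and is computationally unbounded. A *label adversary* receives only $f(y)$. The QC with parameters $(\alpha,\kappa)$ is the least $q$ for which some adversary achieves $AR(f,p)\ge\alpha\,AR(f,\epsilon)$ with probability at least $1-\kappa$.

For deterministic label adversaries this is the definition of Głuch and Urbanke. Rotations cannot hide the radial direction, so we concede radial moves to the adversary.

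**Definition 3 (Radial and universal risk).** The *shadow* of the error set is
$$\hat E=\{z\in S: rz\in E(f)\text{ for some } r\in[1-\epsilon,1+\epsilon]\}.$$
The *radial risk* is $\hat\delta=\sigma(\hat E)$. The *universal risk* at radius $t<1$ is
$$UR(f,t)=\sup_{|v|\le t}\sigma\{x:\overline{x+v}\in\hat E\}.$$

If the classifier normalizes its input, $\hat\delta$ is the ordinary risk. For a quadratic network $\operatorname{sign}(x^\top Ax-1)$, it is the success rate of one of the zero-query attacks $x\mapsto(1\pm\epsilon)x$.

**Summary:** The adversary may know everything about the model except its orientation. It fixes its perturbation map after the last query.

## 3 Few queries buy only a universal perturbation

**Theorem 1.** *For all $s,\eta>0$ there is $c>0$ with the following property. Let $\epsilon\le c$, $1\le q\le cd$ and $\epsilon\sqrt q\le s$. For every isotropic system and every $q$-bounded adversary, with probability at least $1-\eta$,*
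$$AR(f,p)\ \le\ UR\big(f,\ \epsilon\sqrt{\gamma q/d}\big)+\eta\ \le\ \Phi\big(\Phi^{-1}(\hat\delta)+\epsilon\sqrt{\gamma q}\big)+2\eta .$$
*Here $\gamma=1$ in general, and $\gamma=3/4$ for label adversaries.*

The proof has three steps. First, $q$ queries reveal at most the restriction of $R$ to a $q$-dimensional subspace. Given this information, each rotated adversarial example is uniform on a section of $S$ of codimension $q$. The direction of this section is random, but the adversary chooses its offset.

Second, the measure of the shadow in such a section hardly depends on the original input. Up to a small error, it is an average of a bounded harmonic function evaluated at the displacement. This holds for all admissible displacements at once, however rough the error set is.

Third, the maximum of a bounded harmonic function over a random $q$-dimensional ball of radius $\epsilon$ is essentially at most its maximum over the full ball of radius $\epsilon\sqrt{q/d}$. That maximum is asymptotically the universal risk. A label adversary can reach only $2^q$ points of the $q$-dimensional ball for each input, which gives the factor $3/4$.

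**Summary:** With $o(d)$ queries, the adversary is no stronger than one who applies the best short shift to every input.

## 4 Caps – from hardest to easiest

Let $\tau(\delta)$ be the height at which a cap of $S$ has measure $\delta$. A *random cap classifier* has a uniform normal vector $\omega\in S$. In the shell $0.9\le|y|\le1.1$ it errs exactly when $\langle y,\omega\rangle\ge\tau(\delta)$. Its *linear score* is $\langle y,\omega\rangle-\tau(\delta)$.

Standard estimators of the normal vector give the following attacks. The label attack uses the boundary estimator of Chen et al. (2020).

**Proposition 1 (Attacks on a cap).** *Fix $\delta\in(0,1)$. Let $q\to\infty$, $q\le d$ and $\epsilon\sqrt q\to s<\infty$. Against a random cap classifier, $q$ queries achieve, in probability,*
$$AR(f,p)\to\Phi\big(\Phi^{-1}(\delta)+s\big)\ \text{ with linear scores},\qquad AR(f,p)\to\Phi\big(\Phi^{-1}(\delta)+s\sqrt{2/\pi}\big)\ \text{ with labels}.$$

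Together with Theorem 1, this answers our question.

**Theorem 2 (Reverse isoperimetry).** *Fix $0<\delta<\alpha<1$ and $\kappa\in(0,1)$. Let $\epsilon\to0$ and $\epsilon\sqrt d\to\infty$, and put*
$$Q=\frac{\big(\Phi^{-1}(\alpha)-\Phi^{-1}(\delta)\big)^2}{\epsilon^2}.$$
*For isotropic systems whose risk and radial risk tend to $\delta$ in probability, the QC with parameters $(\alpha,\kappa)$ satisfies the following bounds.*

| Access | Every such system | Random cap classifier |
|---|---|---|
| Arbitrary oracle | $\ge(1-o(1))\,Q$ | $(1+o(1))\,Q$ with linear scores |
| Labels | $\ge(4/3-o(1))\,Q$ | $\le(\pi/2+o(1))\,Q$ |

Thus an equivariant deep network that publishes all its activations is, to first order, at least as costly to attack as a linear classifier that publishes its score.

**Summary:** The error set that minimizes white-box risk also minimizes query complexity. For labels this holds up to a factor $3\pi/8$.

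## 5 Entropy due to symmetry alone – a bound at all scales

Theorem 1 has an additive error, so it does not capture the benefit of very small risk. For label adversaries we complement it with an exponential bound. Write
$$\mathrm{kl}(\beta\|\delta)=\beta\ln\frac\beta\delta+(1-\beta)\ln\frac{1-\beta}{1-\delta},\qquad \Lambda=\big(d^{-1/2}+\arcsin\epsilon\big)^2 .$$

**Theorem 3.** *Let $d\ge3$ and $0<\delta<\beta<1$. For every isotropic classifier and every $q$-bounded label adversary,*
$$\mathbb P\big[\hat\delta\le\delta\text{ and }AR(f,p)\ge\beta\big]\le2^q\exp\Big(-\frac{\mathrm{kl}(\beta\|\delta)}{2\Lambda}\Big).$$

The proof combines the decision-tree argument of Głuch and Urbanke with the Brascamp–Lieb inequality on $SO(d)$ of Barthe et al. (2011).

In the concentric spheres task, two equally likely classes lie on spheres of radii $1$ and $1.3$. Rescaling defines a radial risk for each.

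**Corollary 1 (Concentric spheres).** *Suppose that, with probability at least $1/2$, an isotropic classifier has both radial risks at most $\delta$ and has $AR(f,\epsilon)\ge2\beta>2\delta$. Then its label QC with parameters $(1/2,\,0.01)$ is at least*
$$\frac{\mathrm{kl}(\beta\|\delta)}{2\Lambda\ln2}-3 .$$

This has three consequences.

- **Small risk.** For constant $\beta$, small $\delta$ and $\epsilon\ge d^{-1/2}$, the bound is $\Omega(\epsilon^{-2}\log(1/\delta))$. The general accuracy bound of Głuch and Urbanke, under a different hypothesis, is $\Omega(\log(1/\delta))$.
- **Quadratic networks.** Suppose that, with probability $1/2$, the risk exceeds a fixed constant and the zero-query radial attack fools at most a fifth of each sphere. At $\epsilon=C/\sqrt d$ with $C$ large, isoperimetry gives $AR(f,\epsilon)\ge0.49$. So the QC is $\Omega(d)$.
- **Unions of caps.** The distribution $\mathrm{Caps}^{\mathcal G}_k(0.01)$ of Głuch and Urbanke is a randomly rotated configuration of $k\le d$ caps of measure $0.01/k$, each placed on a random one of the two spheres. At their budget $\epsilon=\tau(0.01/k)$, its QC is $\Omega(d/\log2k)$ for every $\mathcal G$. They obtain $\Omega(d/k)$ in general and $\Omega(d)$ for independent caps, both assuming their Cap conjecture.

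The Cap conjecture concerns one cap of measure $0.01/k$ at the same budget. It asserts that $\Omega(d)$ label queries are needed to achieve $\alpha=1/(2k)$ with probability $1/(3k)$. The constant in this assertion cannot be independent of $k$.

**Corollary 2.** *For all large $k$ and all $d\ge d_0(k)$, this goal can be achieved with $O(d/\log^2k)$ label queries.*

**Summary:** Symmetry and small radial risk suffice for a lower bound. The shape of the decision boundary need not be known.

## 6 Discussion

In Theorem 1, the radial risk cannot be replaced by the largest error rate at a single radius. Take distinct radii $r_i\in(1,1+\epsilon/2)$ and a dense sequence $z_i\in S$. Let $f_0$ err at radius $r_i$ on the cap of measure $\delta$ around $z_i$, and let $o_0(y)=y$. One query reveals $Re_1$. The adversary picks $z_i$ close to $Re_1$, shifts every input by $\epsilon e_1/4$, and rescales to radius $r_i$. Its success tends to $1$ when $\epsilon\sqrt d\to\infty$.

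Input gradients are not oracles in the sense of Definition 1, since they rotate with the model. They must be excluded, because one gradient reveals a linear classifier's normal vector.

We do not determine the exact constant for labels, which lies in $[4/3,\pi/2]$. We also do not identify the extremal system when $q$ is proportional to $d$.

## 7 Conclusions and takeaways

On spherical data, white-box analysis and query complexity put the cap at opposite ends of the ranking. For an equivariant learner facing $o(d)$ queries, the quantity to control is the risk under one short universal shift, and a cap maximizes it. It would be interesting to know what replaces this comparison for smaller symmetry groups, such as those of convolutional networks.

## A Omitted proofs – Theorem 1

Shadows and suprema of Borel functions are universally measurable. When needed, we replace a shadow by a Borel superset of the same measure. This changes neither $\hat\delta$ nor $UR$.

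### A.1 Harmonic estimates

We write $\|\cdot\|$ for the norm of $L^2(\sigma)$. Let $\mathcal H_j$ be the space of homogeneous harmonic polynomials of degree $j$. We use the following standard facts (see Axler et al., 2001).

The space $\mathcal H_j$ is irreducible under $O(d)$ and has dimension $N_j\ge\binom{j+d-2}{j}$. Its reproducing kernel is $N_jG_j(\langle y,z\rangle)$, where $G_j(1)=1$ and $\|G_j(\langle y,\cdot\rangle)\|^2=1/N_j$. If $g=\sum_jg_j$ in $L^2(\sigma)$ with $g_j\in\mathcal H_j$, its Poisson integral is
$$u(v)=\int g(z)\frac{1-|v|^2}{|z-v|^d}\,d\sigma(z)=\sum_jg_j(v),\qquad|v|<1.$$

Since binomial probabilities are at most one,
$$\binom{n+k}{k}\le a^{-k}(1-a)^{-n}\qquad(0<a<1).\tag{1}$$

**Lemma 1.** *For $\varphi\in\mathcal H_j$ and $r>0$,*
$$\Big\|\sup_{|v|\le r}|\varphi(\cdot+v)-\varphi(v)|\Big\|\le\|\varphi\|\sum_{k=0}^{j-1}\Big[(2r^2)^k\binom jk\binom{j+d-2}k\Big]^{1/2}.$$

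*Proof.* Splitting the gradient into radial and tangential parts gives $\|\nabla\varphi\|^2=j(2j+d-2)\|\varphi\|^2$. Partial derivatives of $\varphi$ lie in $\mathcal H_{j-1}$. So, with the Hilbert–Schmidt norm on tensors,
$$\|\nabla^k\varphi\|^2=\|\varphi\|^2\prod_{i=j-k+1}^ji(2i+d-2)\le2^k(k!)^2\binom jk\binom{j+d-2}k\|\varphi\|^2 .$$
In the Taylor expansion of $\varphi(x+v)$ at $x$, the term of order $j$ is $\varphi(v)$. The term of order $k<j$ has absolute value at most $r^k|\nabla^k\varphi(x)|/k!$. Sum these bounds. ∎

For a subspace $W$, let $P_W$ be the orthogonal projection onto $W$. Put $A_Wg(y)=\mathbb E\,g(Oy)$, where $O$ is a uniform orthogonal map fixing $W$ pointwise. For $y\in S$, this is the mean of $g$ on the section $S\cap(y+W^\perp)$.

The next lemma is the main estimate. The use of $L^2$ decay to control all parallel sections goes back to Falconer (1980). Here we need constants that do not depend on the dimension.

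**Lemma 2 (Adversarial sections).** *There are absolute constants $c_0,C>0$ with the following property. Let $d\ge16$, $1\le q\le d/8$ and $\epsilon\le c_0$. Let $g:S\to[0,1]$ be Borel, with Poisson integral $u$. Put*
$$\Delta_W(x)=\sup_{y\in S,\ |y-x|\le\epsilon}\big|A_Wg(y)-A_Wu(y-x)\big| .$$
*For a uniform $q$-dimensional subspace $W$,*
$$\mathbb E_W\int\Delta_W\,d\sigma\le C\sqrt{q/d}\;e^{C\epsilon^2q}.$$

*Proof.* By dominated convergence and Fatou's lemma, the functions $g:S\to[0,1]$ satisfying the bound are closed under pointwise sequential limits. It therefore suffices to treat polynomials.

Write $g=\sum g_j$, so that $\sum\|g_j\|^2\le1$, and put $\varphi_j=A_Wg_j$. Then
$$A_Wg(y)-A_Wu(y-x)=\sum_{j\ge1}\big(\varphi_j(y)-\varphi_j(y-x)\big).$$

On $\mathcal H_j$, the operator $A_W$ is the orthogonal projection onto the invariant harmonics. Invariant polynomials are polynomials in $P_Wy$ and $|y|^2$. Subtracting the dimensions of their homogeneous parts in degrees $j$ and $j-2$ shows that the projection has rank $n_j=\binom{j+q-1}j$. By Schur's lemma,
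$$\mathbb E\|\varphi_j\|^2=\frac{n_j}{N_j}\|g_j\|^2,\qquad\frac{n_j}{N_j}\le\rho_j:=\prod_{i=1}^j\frac{q+i-1}{d+i-2}.\tag{2}$$
We split the sum at degree $Kd$, where $K=6^8$.

**Low degrees.** Put $\theta=(K+\frac18)/(K+\frac12)<1$. For $1\le m\le Kd$ we have $\rho_m\le(2q/d)\theta^{m-1}$. For $j=m+k$ we have
$$\rho_j\binom{j+d-2}k=\rho_m\binom{j+q-1}k .$$
By Lemma 1 and (2), the degrees $j\le Kd$ contribute at most
$$\sum_{m=1}^{Kd}\sum_{k\ge0}\Big[(2\epsilon^2)^k\binom{m+k}k\binom{m+q-1+k}k\rho_m\Big]^{1/2}.$$

Define $a$ by $(1-a)^4=\theta$. Set $c_0=a/3$ and $b=8\epsilon^2/a$, so that $b\le a\le1/2$. Apply (1) with $a$ to the first binomial coefficient and with $b$ to the second. The bracket is then at most
$$4^{-k}\,\theta^{m/2-1}\,e^{2bq}\,(2q/d).$$
The square roots sum to at most $C\sqrt{q/d}\,e^{C\epsilon^2q}$.

**High degrees.** The points $x$ with $|P_Wx|>1/4$ have measure at most $16q/d$. Since $\Delta_W\le1$, we may discard them. For the remaining points, every admissible $y$ has $w:=|P_Wy|^2\le1/4$.

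The reproducing kernel of the invariant harmonics has diagonal value $N_j\,\mathbb E\,G_j(V)$ at $y$, where
$$V=\langle y,Oy\rangle=w+(1-w)\zeta$$
and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-q}$.

A coordinate of a uniform unit vector in $\mathbb R^n$ has density $m_n(t)=c_n(1-t^2)^{(n-3)/2}$. The constants $c_n$ increase with $n$, and $1/2\le c_n\le\sqrt n$ for $n\ge3$. Let $\varrho$ be the density of $V$. Since $1-V^2\ge(1-w)^2(1-\zeta^2)$, a change of variables gives
$$\int\frac{\varrho^2}{m_d}\le(1-w)^{-(d-2)}\frac{c_{d-q}^2}{c_d\,c_{d-2q}}\le(4/3)^d\cdot2\sqrt d\le4^d .$$
By Cauchy–Schwarz, $\mathbb E\,G_j(V)\le2^dN_j^{-1/2}$. Hence $|\varphi_j(y)|^2\le2^dN_j^{1/2}\|\varphi_j\|^2$ for all these $y$.

Let $\lambda=j/d>K$. Then $n_j\le(e(1+j/q))^q\le(25\lambda)^{d/8}$ and $N_j\ge\lambda^{d-2}$. So (2) gives
$$\mathbb E\sup_y|\varphi_j(y)|^2\le\frac{2^dn_j}{\sqrt{N_j}}\|g_j\|^2\le3^d\lambda^{-d/4}\|g_j\|^2\le2^{-d}\lambda^{-2}\|g_j\|^2 .$$
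By Cauchy–Schwarz over $j>Kd$, the terms $\varphi_j(y)$ contribute at most $(d2^{-d})^{1/2}$.

Finally, $|\varphi_j(y-x)|\le\epsilon^j\sqrt{N_j}\,\|\varphi_j\|$, and the mean of this bound is at most $\epsilon^j\sqrt{n_j}\le(2\epsilon)^j$. These terms contribute at most $2^{-d}$. All the high-degree contributions are $O(\sqrt{q/d})$. ∎

**Lemma 3.** *Let $u$ be the Poisson integral of $g:S\to[0,1]$. Let $0<\epsilon\le1/8$ and $0<t\le1$. There is a closed set $A\subseteq S$ with $\sigma(A)\ge1/2$ such that*
$$|u(r(x+v))-u(rv)|\le16\,\epsilon\,e^{16\epsilon^2t^2d}\qquad\text{for all }x\in A,\ 0\le r\le\epsilon,\ |v|\le t .$$

*Proof.* By homogeneity and Lemma 1, the supremum of the left side over $r$ and $v$ has $\sigma$-mean at most
$$\sum_{m\ge1,\,k\ge0}\Big[\epsilon^{2m}(2\epsilon^2t^2)^k\binom{m+k}k\binom{m+d-2+k}k\Big]^{1/2}.$$
Bound the first binomial coefficient by $2^{m+k}$. Bound the second by (1) with parameter $b=16\epsilon^2t^2\le1/4$. The sum is at most $\sum(2\epsilon)^m2^{-k}e^{bd}\le8\epsilon e^{bd}$. Now apply Markov's inequality. The resulting set is closed because $u$ is continuous. ∎

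### A.2 Random frames

For nonempty $T\subseteq S^{\ell-1}$, let $w(T)=\mathbb E\sup_{y\in T}\langle h,y\rangle$, with $h$ standard Gaussian in $\mathbb R^\ell$. Let $G$ be a standard Gaussian $d\times\ell$ matrix, and let $Z$ be standard Gaussian in $\mathbb R^d$. The following Lipschitz form of the Chevet–Gordon inequality is essentially known (see Khaoulani, 1992). We include a proof because the constant matters.

**Lemma 4.** *If $\psi:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz, then $\mathbb E\sup_{y\in T}\psi(Gy)\le\mathbb E\psi(Z)+w(T)$.*

*Proof.* By approximation, assume that $T$ is finite and that $\psi$ is smooth with bounded derivatives. Put
$$F(M,z,b)=\frac1\beta\ln\sum_{y\in T}\exp\big(\beta\psi(My+z)+\beta\langle b,y\rangle\big).$$
Let $\pi_y$ be the summands, normalized to sum to one, and let $a_y=\nabla\psi(My+z)$. Since $|y|=1$, the second derivatives of $\psi$ cancel in the following combination of Laplacians:
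$$(\Delta_M-\Delta_z-\Delta_b)F=\beta\sum_{y,y'}\pi_y\pi_{y'}\big(\langle a_y,a_{y'}\rangle-1\big)\big(1-\langle y,y'\rangle\big)\le0 .$$
Take $G,Z,h$ independent. By Gaussian integration by parts, $\mathbb EF(\sqrt t\,G,\sqrt{1-t}\,Z,\sqrt{1-t}\,h)$ is nonincreasing in $t$. Compare $t=1$ with $t=0$ and let $\beta\to\infty$. ∎

**Lemma 5.** *Let $A\subseteq S$ be closed with $\sigma(A)\ge1/2$. Let $B$ be a uniform $d\times\ell$ matrix with orthonormal columns. Suppose that $\lambda>0$ and*
$$\xi:=\frac{\sqrt\ell+\lambda}{\sqrt d}\le\frac14,\qquad t_0:=\frac{w(T)+3\xi\sqrt\ell+1+\lambda}{(1-\xi)\sqrt d}<1 .$$
*With probability at least $1-3e^{-\lambda^2/2}$, every point of $BT$ is within distance $\arcsin t_0$ of $A$.*

*Proof.* Realize $B$ through the polar decomposition $G=BM$. With probability at least $1-2e^{-\lambda^2/2}$, all singular values of $G$ lie in $[(1-\xi)\sqrt d,(1+\xi)\sqrt d]$ (Davidson and Szarek, 2001). On this event, for $y\in T$, the unit vector $y'=\overline{M^{-1}y}$ satisfies $By=\overline{Gy'}$ and $|y'-y|\le3\xi$.

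Let $T'$ be the $3\xi$-neighborhood of $T$ in $S^{\ell-1}$, so that $w(T')\le w(T)+3\xi\sqrt\ell$. Let $\psi$ be the distance to the cone over $A$. This cone has Gaussian measure at least $1/2$, so Gaussian isoperimetry gives $\mathbb E\psi(Z)\le1$. By Lemma 4 and Gaussian concentration,
$$\sup_{y'\in T'}\psi(Gy')\le1+w(T')+\lambda$$
with probability at least $1-e^{-\lambda^2/2}$. Since $\psi$ is positively homogeneous, $\psi(By)\le t_0$. Thus $By$ makes an angle of at most $\arcsin t_0$ with a point of $A$. ∎

### A.3 Short shifts

For $|v|<1$, let $\mu_v$ be the Poisson measure, so that $u(v)=\int g\,d\mu_v$. Let $\nu_v$ be the law of $\overline{X+v}$ for $X\sim\sigma$.

**Lemma 6.** *Let $d\to\infty$, and let $v=|v|e$ with $e\in S$ and $\sqrt d\,|v|\to s$. The densities of $\mu_v$ and $\nu_v$ with respect to $\sigma$ depend only on $Y=\sqrt d\langle z,e\rangle$. Under either measure, the law of $Y$ tends to $N(s,1)$ in total variation.*

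*Proof.* Put $D=(1-|v|^2+\langle z,v\rangle^2)^{1/2}$. The two densities are
$$(1-|v|^2)\big(1-2\langle z,v\rangle+|v|^2\big)^{-d/2}\qquad\text{and}\qquad\big(\langle z,v\rangle+D\big)^{d-1}/D .$$
For fixed $Y$, both tend to $e^{sY-s^2/2}$. The density of $Y$ under $\sigma$ tends pointwise to the standard normal density. Apply Scheffé's lemma. ∎

In particular, suppose that $v$ and $v'$ point in the same direction and that $\sqrt d|v|$ and $\sqrt d|v'|$ have the same finite limit. Then
$$\|\mu_v-\nu_{v'}\|_{TV}\to0 .\tag{3}$$

### A.4 Proof of Theorem 1

By conditioning, we may assume that $(f_0,o_0)$ and the adversary are deterministic. Then $\hat\delta$ and $U:=UR(f,\epsilon\sqrt{\gamma q/d})$ are constants. By passing to subsequences, it suffices to prove the inequalities eventually along every sequence with $\epsilon\to0$, $q/d\to0$ and $\epsilon\sqrt q\to s<\infty$.

Let $g$ be the indicator of the shadow of $f_0$, and let $u$ be its Poisson integral. Put $\epsilon'=\arcsin\epsilon$ and $v(x)=\overline{p(x)}-x$. Then $|v(x)|\le\epsilon'$ and
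$$AR(f,p)\le\int g\big(R\,\overline{p(x)}\big)\,d\sigma(x).$$

**What the queries reveal.** Orthonormalize the queries as they arrive to get $e_1,\dots,e_q$. If a query is unused or lies in the current span, add a new direction by a fixed rule. Let $b_i=Re_i$. The first $i$ answers, and hence $e_{i+1}$, are functions of $b_1,\dots,b_i$.

By induction, given $b_1,\dots,b_i$, the rotation $R$ is uniform subject to $Re_k=b_k$ for $k\le i$. So $b_{i+1}$ is a uniform unit vector orthogonal to its predecessors. Thus $(b_1,\dots,b_q)$ is a uniform frame. Let $W$ be its span and let $\mathcal F$ be the $\sigma$-field it generates. For every $\mathcal F$-measurable point $y$,
$$\mathbb E[g(Ry)\mid\mathcal F]=A_Wg(Ry)\quad(y\in S),\qquad\mathbb E[u(Ry)\mid\mathcal F]=A_Wu(Ry)\quad(|y|<1).$$
Define $\Delta_W$ with radius $\epsilon'$. Since $R$ preserves $\sigma$, we obtain
$$\mathbb E[AR(f,p)\mid\mathcal F]\le\int\Delta_W\,d\sigma+\int\mathbb E[u(Rv(x))\mid\mathcal F]\,d\sigma(x).\tag{4}$$
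By Lemma 2, the mean of the first term tends to zero.

**Bounding the second term.** Fix $x$ and put $\ell=q+1$. Extend $e_1,\dots,e_q$ by one orthonormal vector, so that the span contains $v(x)$. The images of these vectors under $R$ form a uniform $\ell$-frame $B$. We can write $Rv(x)=rBy$ with $0\le r\le\epsilon'$ and $y\in T$, where $T$ is the following deterministic set.

For a general adversary, take $T=S^{\ell-1}$, so that $w(T)\le\sqrt\ell$.

For a label adversary, $y$ is a function of the $q$ labels, so we can take $|T|\le2^q$. A cap of height $a\ge0$ in $S^{\ell-1}$ has measure at most $(1-a^2)^{(\ell-1)/2}$. A union bound for each fixed $a>\sqrt3/2$ gives $w(T)\le(\sqrt3/2+o(1))\sqrt\ell$ as $\ell\to\infty$.

If $s>0$, then $\ell\to\infty$. If $s=0$, then $\epsilon\sqrt\ell\to0$. So in all cases $\epsilon\,w(T)\le\sqrt\gamma\,s+o(1)$.

Take $\lambda=\min(\epsilon^{-1/2},d^{1/4})$ in Lemma 5 and put $t=\arcsin t_0$. Then $\lambda\to\infty$, $\xi\to0$, $t\to0$ and
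$$\epsilon't\sqrt d\le\sqrt\gamma\,s+o(1).$$
Let $A$ be the set from Lemma 3 for the parameters $\epsilon'$ and $t$. By Lemma 5, with probability $1-o(1)$ we have $By=x'+v'$ for some $x'\in A$ and $|v'|\le t$. On this event,
$$u(Rv(x))\le u(rv')+o(1)\le\max_{|z|\le\epsilon't}u(z)+o(1)\le U+o(1).$$
For the last step, shorten the maximizer to length at most $\epsilon\sqrt{\gamma q/d}$ and apply (3) along subsequences.

These estimates are uniform in $x$ and in the adversary. Since $0\le u\le1$, inequality (4) and Jensen's inequality give
$$\mathbb E\big(\mathbb E[AR(f,p)\mid\mathcal F]-U\big)_+\to0 .\tag{5}$$
The same proof gives (5), with the same $U$, for adversaries asking $q+n$ queries with $n$ fixed.

**From expectation to high probability.** Let $X_1,\dots,X_n\sim\sigma$ be independent. Then
$$\mathbb E\,AR(f,p)^{n+1}=\mathbb E\Big[AR(f,p)\prod_{i\le n}\mathbf 1\{p(X_i)\in E(f)\}\Big].$$
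Condition on the $X_i$. Let the adversary also ask for the labels of $p(X_1),\dots,p(X_n)$, and still output $p$. The product is measurable with respect to the $\sigma$-field $\mathcal F$ of this longer interaction. So (5) gives
$$\mathbb E\,AR(f,p)^{n+1}\le U\,\mathbb E\,AR(f,p)^n+o(1).$$
Hence $\mathbb E\,AR(f,p)^n\le U^n+o(1)$ for every fixed $n$. By Markov's inequality,
$$\mathbb P[AR(f,p)>U+\eta]\le(1+\eta)^{-n}+o(1).$$
Taking $n$ large proves the first inequality of the theorem.

**The second inequality.** This is the Neyman–Pearson argument familiar from randomized smoothing (Cohen et al., 2019). Take a nearly optimal shift $v$ in the definition of $U$, and pass to a subsequence with $\sqrt d|v|\to s'\le\sqrt\gamma\,s$.

By Lemma 6, the $[0,1]$-valued test $\mathbb E_\sigma[g\mid Y]$ has mean $\hat\delta+o(1)$ under $N(0,1)$ and mean $U+o(1)$ under $N(s',1)$. The map $(\delta,s')\mapsto\Phi(\Phi^{-1}(\delta)+s')$ is uniformly continuous on $[0,1]\times[0,s+1]$. The Neyman–Pearson lemma therefore gives
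$$U\le\Phi\big(\Phi^{-1}(\hat\delta)+\epsilon\sqrt{\gamma q}\big)+o(1).\qquad∎$$

## B Omitted proofs – Caps

**Proof of Proposition 1.** For $|v|\le\epsilon$, the perturbation $x\mapsto x+v$ has success $\Phi(\Phi^{-1}(\delta)+\sqrt d\langle v,\omega\rangle)+o(1)$. Write $\omega=Z/|Z|$ with $Z$ standard Gaussian, and let $e_i$ now denote the standard basis. All limits below are in probability.

With scores, query $e_1,\dots,e_q$. Take $v$ of length $\epsilon$ along $\sum_{i\le q}\omega_ie_i$. By the law of large numbers, $\sqrt d\langle v,\omega\rangle\to s$.

With labels, put $L=\lfloor\sqrt q\rfloor$ and query $e_1,\dots,e_L$. With probability tending to one, both labels occur. Perform $L$ bisection steps on the quarter circle between two points with different labels. This gives $z\in S$ with
$$|\langle z,\omega\rangle-\tau(\delta)|\le\frac\pi2\,2^{-L}\Big(\sum_{i\le L}\omega_i^2\Big)^{1/2}=o(d^{-1/2}).$$
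Now query $z+e_i/10$ for $2L<i\le q$. Put $a_i=1$ if the classifier errs there, and $a_i=-1$ otherwise. Then $a_i\omega_i=|\omega_i|+o(d^{-1/2})$, uniformly in $i$. For $v=\epsilon(q-2L)^{-1/2}\sum_ia_ie_i$, the law of large numbers gives $\sqrt d\langle v,\omega\rangle\to s\sqrt{2/\pi}$. ∎

**Proof of Theorem 2.** Isoperimetry gives $AR(f,\epsilon)\to1$ in probability. Also $Q\to\infty$ and $Q=o(d)$. Fix $\eta\in(0,1)$.

By Theorem 1, with $\lfloor(1-\eta)Q/\gamma\rfloor$ queries the success is below some fixed $\alpha'<\alpha$ with probability tending to one. This gives the lower bounds.

By Proposition 1, $\lceil(1+\eta)Q\rceil$ score queries or $\lceil(1+\eta)\pi Q/2\rceil$ label queries give a limiting success above $\alpha$ on the cap. The radial risk of the cap tends to $\delta$, since rescaling changes its height by a factor $1+o(1)$. So the lower bounds apply to the cap as well. ∎

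**Proof of Corollary 2.** Put $\delta=0.01/k$ and $t=-\Phi^{-1}(\delta)$. Then $t^2=\Theta(\log k)$, and $\epsilon\sqrt d\to t$ as $d\to\infty$.

With probability $1/2$ the cap lies on the inner sphere. The white-box success on that sphere is then $1/2$, so the adversary needs success $1/(4k)=25\delta$ on it. With $q=\lceil8\pi d/t^4\rceil$, Proposition 1 gives limiting success
$$\Phi(-t+4/t)=\int_t^\infty e^{4x/t-8/t^2}\,d\Phi(x)\ge e^{4-8/t^2}\delta .$$
This exceeds $25\delta$ for large $k$. The attack thus succeeds with probability at least $1/2-o(1)$. ∎

## C Omitted proofs – A bound at all scales

We use the following case of Proposition 9 in the arXiv version of Barthe et al. (2011). Let $y_i\in S$ and $c_i>0$ satisfy $\sum_ic_iy_iy_i^\top\preceq I$. Then, for nonnegative measurable $g$ on $S$ and uniform $R\in SO(d)$,
$$\mathbb E\prod_ig(Ry_i)^{c_i/2}\le\prod_i\Big(\int g\,d\sigma\Big)^{c_i/2}.\tag{6}$$

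**Proof of Theorem 3.** Condition on the adversary's randomness and on an $f_0$ whose shadow $\hat E_0$ has measure at most $\delta$. Fix an $\epsilon$-perturbation $p$ and put
$$H(R)=\sigma\{x:R\,\overline{p(x)}\in\hat E_0\}\ \ge\ AR(f,p).$$
Since $|\overline{p(x)}-x|\le\arcsin\epsilon$, Minkowski's inequality gives $\int\langle\overline{p(x)},e\rangle^2d\sigma(x)\le\Lambda$ for every unit vector $e$.

Take $\Lambda'>\Lambda$ and independent $X_i\sim\sigma$. Almost surely, $y_i=\overline{p(X_i)}$ and $c_i=1/(n\Lambda')$, for $i\le n$, satisfy the hypothesis of (6) for all large $n$. Apply (6) with $g=\exp(\lambda\mathbf 1_{\hat E_0})$, where $\lambda>0$. The law of large numbers, Fubini's theorem and bounded convergence give
$$\mathbb E\,e^{\lambda H(R)/(2\Lambda')}\le(1-\delta+\delta e^\lambda)^{1/(2\Lambda')} .$$
Let $\Lambda'\downarrow\Lambda$, apply Markov's inequality and optimize over $\lambda$. This yields
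$$\mathbb P[H(R)\ge\beta]\le e^{-\mathrm{kl}(\beta\|\delta)/(2\Lambda)} .$$
A deterministic label adversary has at most $2^q$ possible outputs. A union bound over them finishes the proof. ∎

**Proof of Corollary 1.** With probability at least $0.49$, the hypotheses hold and a successful adversary achieves success at least $\beta$ on one of the two spheres. Rescaling the outer sphere only decreases the budget. So Theorem 3 gives
$$0.49\le2\cdot2^qe^{-\mathrm{kl}(\beta\|\delta)/(2\Lambda)},$$
which rearranges to the claim. ∎

**Unions of caps.** Let $\epsilon=\tau=\tau(0.01/k)$, so that $d\tau^2=\Theta(\log2k)$. The shadow of each of the $k$ error sets lies in a cap of height $\tau/(1+\epsilon)$. Comparing the integrals of $m_d$ over $[\tau/(1+\epsilon),\tau]$ and $[\tau,\tau+1/(d\tau)]$ shows that this cap has measure $(1+O(\epsilon d\tau^2))\,0.01/k$. Hence both radial risks are at most $0.02$ for large $d$, uniformly in $k\le d$.

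With probability at least $1/2$, some cap lies on the inner sphere, and then $AR(f,\epsilon)\ge1/4$. Corollary 1 with $\beta=1/8$, $\delta=0.02$ and $\Lambda=O(\log(2k)/d)$ gives the bound $\Omega(d/\log2k)$. ∎
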